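# A one-inequality convergence proof for the tensor randomized extended average block Kaczmarz method

Claude

*Autonomous unpublished manuscript*

**Abstract** An, Liang, Jiao and Liu bounded the mean-square error of the tensor randomized extended average block Kaczmarz method for inconsistent equations under the t-product. Their proof, like the earlier one for matrices, uses an auxiliary iterate and three separate estimates. We derive the bound, with the same constants, from one completed square. It holds for all step sizes $0<\alpha\le 2/\beta_{\max}$, where $\beta_{\max}$ is the largest squared ratio of the spectral norm of a block to its Frobenius norm. This is exactly the range in which both convergence factors are at most one. The original statement omits this restriction, and two examples show that it cannot be dropped, even for $\alpha<2$.

**Keywords** Tensor systems · Randomized extended Kaczmarz · T-product

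## 1 Introduction

The t-product of Kilmer and Martin [1] lets a third-order tensor act as a linear operator on other tensors. Problems such as the restoration of a blurred, noisy image then take the form

$$\mathcal A*\mathcal X=\mathcal B,\qquad \mathcal A\in\mathbb R^{N_1\times N_2\times N_3},\quad \mathcal B\in\mathbb R^{N_1\times K\times N_3}.\tag{1}$$

Noise can make (1) inconsistent, so one seeks the least-squares solution of minimum norm.

For matrices, Strohmer and Vershynin [2] proved linear convergence of the randomized Kaczmarz method on consistent systems. Zouzias and Freris [3] treated inconsistent systems by adding a second sequence, which removes the part of the right-hand side outside the range. Du [4] sharpened their bound. Du, Si and Sun [5] combined this extension with the averaged blocks of Necoara [6], and Zeng et al. [7] analysed variants with adaptive step sizes.

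Ma and Molitor [8] carried the randomized Kaczmarz method over to the t-product, and Du and Sun [9] studied an extended version that uses single slices. An et al. [10] introduced the tensor randomized extended average block Kaczmarz (TREABK) method. Their main result [10, Theorem 2] is the tensor form of the mean-square bound in [5].

The shortest proof of this bound known to us is that of [5], which adapts [3] and is followed in [9, 10]. It introduces an auxiliary iterate, obtained by taking one step with the exactly projected right-hand side. Three quantities are then estimated and averaged separately: the error of the second sequence, the error of the auxiliary iterate, and the distance from the auxiliary iterate to the true one.

The proof below has no auxiliary iterate. It expands one square and averages once, in Lemma 1. That lemma concerns a step of one fixed size with an *arbitrary* tensor in place of the residual. Both the step size $\alpha$ and the coupling between the two sequences can be placed in this tensor, so each update of the algorithm becomes a substitution. From the earlier proof we keep the invariance of the ranges, Young's inequality and the final scalar recursion.

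Lemma 1 is a quadratic variant of an estimate of Schöpfer, Lorenz, Tondji and Winkler [11, Eq. (23) of the arXiv version], who use it for an unrelaxed block method. Absorbing a step size into a disturbance term is an idea from adaptive filtering; see Rupp and Sayed [12]. Our contribution is the observation that together they give the whole bound of [5, 10], including its constants and the over-relaxed steps.

Section 2 fixes notation. Section 3 states the algorithm and proves the bound. Section 4 discusses the restriction on $\alpha$, and Section 5 concludes.

## 2 Notations and preliminaries

### 2.1 Notations

Calligraphic letters denote real third-order tensors, and $[m]=\{1,\dots,m\}$. We write $\langle\cdot,\cdot\rangle$ for the entrywise inner product and $\|\cdot\|$ for the Frobenius norm. Given a partition $\{\mathcal I_i\}$ of the first index, $\mathcal M_i$ abbreviates the block $\mathcal M_{\mathcal I_i,:,:}$. The smallest nonzero singular value of a matrix is $\sigma_{\min}(\cdot)$. We use the convention $0^0=1$.

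### 2.2 Preliminaries

The matrix $\operatorname{unfold}(\mathcal M)$ stacks the frontal slices of $\mathcal M$ vertically, and $\operatorname{bcirc}(\mathcal M)$ is the block circulant matrix with this first block column. The t-product, transpose, pseudoinverse and spectral norm are defined by [1, 9]

$$\begin{aligned}
\operatorname{unfold}(\mathcal M*\mathcal U)&=\operatorname{bcirc}(\mathcal M)\operatorname{unfold}(\mathcal U),&\operatorname{bcirc}(\mathcal M^\top)&=\operatorname{bcirc}(\mathcal M)^\top,\\
\operatorname{bcirc}(\mathcal M^\dagger)&=\operatorname{bcirc}(\mathcal M)^\dagger,&\|\mathcal M\|_2&=\|\operatorname{bcirc}(\mathcal M)\|_2 .
\end{aligned}$$

Thus $\mathcal U\mapsto\mathcal M*\mathcal U$ is matrix multiplication after a rearrangement of entries. Its adjoint is multiplication by $\mathcal M^\top$, and both maps have norm $\|\mathcal M\|_2$. Its image is denoted by $\operatorname{range}(\mathcal M)$. The singular value decomposition gives

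$$\|\mathcal M*\mathcal U\|\ge\sigma_{\min}(\operatorname{bcirc}(\mathcal M))\,\|\mathcal U\|\qquad\text{for }\mathcal U\in\operatorname{range}(\mathcal M^\top).\tag{2}$$

Selecting horizontal or lateral slices selects rows or columns of the block circulant matrix. Hence $(\mathcal M*\mathcal U)_i=\mathcal M_i*\mathcal U$, $\operatorname{range}(\mathcal M_i^\top)\subseteq\operatorname{range}(\mathcal M^\top)$ and $(\mathcal M_{:,\mathcal J,:})^\top=(\mathcal M^\top)_{\mathcal J,:,:}$. Here $\mathcal M_i^\top$ means $(\mathcal M_i)^\top$.

## 3 The TREABK algorithm and its convergence

Let $\mathcal A\ne0$. No assumption is made on its rank or on the consistency of (1).

**Algorithm 1** (TREABK [10]). Fix $\alpha>0$ and partitions $\{\mathcal I_i\}$ of $[N_1]$ and $\{\mathcal J_j\}$ of $[N_2]$. Start from $\mathcal Z^{(0)}=\mathcal B$ and $\mathcal X^{(0)}\in\operatorname{range}(\mathcal A^\top)$. For $k=0,1,\dots$, perform the following steps, with all draws independent.

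1. Draw $j$ with probability $\|\mathcal A_{:,\mathcal J_j,:}\|^2/\|\mathcal A\|^2$ and set
$$\mathcal Z^{(k+1)}=\mathcal Z^{(k)}-\alpha\,\frac{\mathcal A_{:,\mathcal J_j,:}*(\mathcal A_{:,\mathcal J_j,:})^\top*\mathcal Z^{(k)}}{\|\mathcal A_{:,\mathcal J_j,:}\|^2}.$$
2. Draw $i$ with probability $\|\mathcal A_i\|^2/\|\mathcal A\|^2$ and set
$$\mathcal X^{(k+1)}=\mathcal X^{(k)}-\alpha\,\frac{\mathcal A_i^\top*\big(\mathcal A*\mathcal X^{(k)}-\mathcal B+\mathcal Z^{(k+1)}\big)_i}{\|\mathcal A_i\|^2}.$$

Both steps are governed by the following inequality.

**Lemma 1** *Let $\mathcal M\neq0$ have blocks satisfying $\|\mathcal M_i\|_2^2\le\beta\|\mathcal M_i\|^2$, and put $L=\beta\|\mathcal M\|^2$. Draw $i$ with probability $\|\mathcal M_i\|^2/\|\mathcal M\|^2$. For fixed tensors $\mathcal U,\mathcal R$ of compatible sizes, let*

$$\mathcal U^+=\mathcal U-\frac{\mathcal M_i^\top*\mathcal R_i}{\beta\|\mathcal M_i\|^2}.$$

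*Then*

$$\mathbb E\|\mathcal U^+\|^2\le\left[\|\mathcal U\|^2-\frac{\|\mathcal M*\mathcal U\|^2}{L}\right]+\frac{\|\mathcal M*\mathcal U-\mathcal R\|^2}{L},\tag{3}$$

*and the bracket is nonnegative.*

*Proof* Expanding the square and using the bound on $\|\mathcal M_i\|_2$ gives

$$\|\mathcal U^+\|^2\le\|\mathcal U\|^2+\frac{\|\mathcal R_i\|^2-2\langle\mathcal M_i*\mathcal U,\mathcal R_i\rangle}{\beta\|\mathcal M_i\|^2}.$$

The average over $i$ is at most $\|\mathcal U\|^2+(\|\mathcal R\|^2-2\langle\mathcal M*\mathcal U,\mathcal R\rangle)/L$, which is the right side of (3). (Zero blocks are never drawn, and including them only adds terms $\|\mathcal R_i\|^2/L\ge0$.) Taking $\mathcal R=\mathcal M*\mathcal U$ in (3) shows that the bracket is nonnegative. □

Put $\bar{\mathcal X}=\mathcal A^\dagger*\mathcal B$ and $\mathcal B_\perp=\mathcal B-\mathcal A*\bar{\mathcal X}$, and denote the two errors by

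$$\mathcal D^{(k)}=\mathcal Z^{(k)}-\mathcal B_\perp,\qquad\mathcal E^{(k)}=\mathcal X^{(k)}-\bar{\mathcal X}.$$

With $\sigma=\sigma_{\min}(\operatorname{bcirc}(\mathcal A))$ and maxima taken over nonzero blocks, the constants of [10] are

$$\beta_{\mathcal I}=\max_i\frac{\|\mathcal A_i\|_2^2}{\|\mathcal A_i\|^2},\qquad\beta_{\mathcal J}=\max_j\frac{\|\mathcal A_{:,\mathcal J_j,:}\|_2^2}{\|\mathcal A_{:,\mathcal J_j,:}\|^2},$$

$$\eta=1-\frac{(2\alpha-\alpha^2\beta_{\mathcal I})\sigma^2}{\|\mathcal A\|^2},\qquad\rho=1-\frac{(2\alpha-\alpha^2\beta_{\mathcal J})\sigma^2}{\|\mathcal A\|^2}.$$

Let $\beta_{\max}=\max\{\beta_{\mathcal I},\beta_{\mathcal J}\}$.

**Theorem 1** *Let $0<\alpha\le2/\beta_{\max}$. For all $k\ge0$ and $\delta>0$, Algorithm 1 satisfies $\mathbb E\|\mathcal D^{(k)}\|^2\le\rho^k\|\mathcal D^{(0)}\|^2$ and*

$$\mathbb E\|\mathcal E^{(k+1)}\|^2\le\Big(1+\frac1\delta\Big)\frac{\alpha^2\beta_{\mathcal I}\|\mathcal D^{(0)}\|^2}{\|\mathcal A\|^2}\sum_{l=0}^{k}\rho^{k+1-l}(1+\delta)^l\eta^l+(1+\delta)^{k+1}\eta^{k+1}\|\mathcal E^{(0)}\|^2.\tag{4}$$

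*Proof* Since $\mathcal A^\top*\mathcal B_\perp=0$ and $\mathcal B=\mathcal A*\bar{\mathcal X}+\mathcal B_\perp$, each step, conditioned on all earlier draws, is an instance of Lemma 1. With $\theta=\alpha\beta\in(0,2]$, the substitutions are as follows.

| Step | $\mathcal M$ | $\beta$ | $\mathcal U$ | $\mathcal R$ | $\mathcal U^+$ |
|---|---|---|---|---|---|
| 1 | $\mathcal A^\top$ | $\beta_{\mathcal J}$ | $\mathcal D^{(k)}$ | $\theta\,\mathcal M*\mathcal U$ | $\mathcal D^{(k+1)}$ |
| 2 | $\mathcal A$ | $\beta_{\mathcal I}$ | $\mathcal E^{(k)}$ | $\theta\,(\mathcal M*\mathcal U+\mathcal D^{(k+1)})$ | $\mathcal E^{(k+1)}$ |

In both rows $\mathcal U\in\operatorname{range}(\mathcal M^\top)$, because the initial error and every correction lie in this subspace. For any $\mathcal U$ in it, (2) and $1-(1-\theta)^2=\theta(2-\theta)\ge0$ give

$$\left[\|\mathcal U\|^2-\frac{\|\mathcal M*\mathcal U\|^2}{L}\right]+\frac{(1-\theta)^2\|\mathcal M*\mathcal U\|^2}{L}\le\Big(1-\frac{\theta(2-\theta)\sigma^2}{L}\Big)\|\mathcal U\|^2.\tag{5}$$

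The factor on the right is $\rho$ in Step 1 and $\eta$ in Step 2. Both are nonnegative, since the left side is nonnegative and the subspace is nonzero.

In Step 1, the right side of (3) equals the left side of (5). Therefore $\mathbb E\|\mathcal D^{(k+1)}\|^2\le\rho\,\mathbb E\|\mathcal D^{(k)}\|^2$, which proves the first claim.

In Step 2, $\mathcal M*\mathcal U-\mathcal R=(1-\theta)\mathcal M*\mathcal U-\theta\mathcal D^{(k+1)}$. By Young's inequality,

$$\|\mathcal M*\mathcal U-\mathcal R\|^2\le(1+\delta)(1-\theta)^2\|\mathcal M*\mathcal U\|^2+\Big(1+\frac1\delta\Big)\theta^2\|\mathcal D^{(k+1)}\|^2.$$

Insert this in (3), multiply the nonnegative bracket by $1+\delta$, and apply (5). As $\theta^2/L=\alpha^2\beta_{\mathcal I}/\|\mathcal A\|^2$, taking full expectations and using the first claim gives

$$\mathbb E\|\mathcal E^{(k+1)}\|^2\le(1+\delta)\eta\,\mathbb E\|\mathcal E^{(k)}\|^2+\Big(1+\frac1\delta\Big)\frac{\alpha^2\beta_{\mathcal I}}{\|\mathcal A\|^2}\,\rho^{k+1}\|\mathcal D^{(0)}\|^2.$$

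Iterating this recursion yields (4). □

If $\alpha<2/\beta_{\max}$, then $\rho,\eta<1$, and any $\delta$ with $(1+\delta)\eta<1$ gives linear convergence to $\bar{\mathcal X}$ in mean square.

**Remark 1** The proof of [10, Theorem 2] ends with (4), except that its sum has an additional nonnegative term $l=k+1$. The printed statement also has the summand $\rho^{k+1-l}+(1+\delta)^l\eta^l$ in place of the product, apparently by a misprint. Since $0\le\rho\le1$ and $\eta\ge0$, (4) implies both versions.

For smaller steps, the same substitution gives a bound without $\delta$.

**Corollary 1** *If $0<\alpha\le1/\beta_{\max}$ and $q=1-\alpha\sigma^2/\|\mathcal A\|^2$, then for all $k\ge0$,*

$$\mathbb E\|\mathcal E^{(k)}\|^2\le q^k\Big(\|\mathcal E^{(0)}\|^2+\frac{k\alpha}{\|\mathcal A\|^2}\|\mathcal D^{(0)}\|^2\Big).$$

*Proof* In Step 2 we now have $\theta\le1$, so convexity gives

$$\|\mathcal M*\mathcal U-\mathcal R\|^2\le(1-\theta)\|\mathcal M*\mathcal U\|^2+\theta\|\mathcal D^{(k+1)}\|^2.$$

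Since $\theta/L=\alpha/\|\mathcal A\|^2$, (3) and (2) yield

$$\mathbb E\|\mathcal E^{(k+1)}\|^2\le q\,\mathbb E\|\mathcal E^{(k)}\|^2+\frac{\alpha}{\|\mathcal A\|^2}\,\rho^{k+1}\|\mathcal D^{(0)}\|^2.$$

The condition $\alpha\beta_{\mathcal J}\le1$ gives $0\le\rho\le q$, and induction finishes the proof. □

For $N_3=1$, single rows and columns, and $\alpha=1$, this is the bound of Du [4].

## 4 The restriction on the parameter α

Theorem 2 of [10] states no condition on $\alpha$, and Theorem 1 of [10], on which it relies, assumes $\alpha\in(0,2)$. Our range contains this interval whenever $\beta_{\max}\le1$, which is always the case for matrices. For tensors, $\beta_{\max}$ can exceed one. Conditions of the form $\alpha<2/\beta$ do appear in [5, 9]. The following examples show that neither $\alpha\beta_{\mathcal J}\le2$ nor $\alpha\beta_{\mathcal I}\le2$ can be omitted, in (4) or in either version of Remark 1.

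Let $\mathcal C\in\mathbb R^{1\times2\times2}$ have tubes $\mathcal C_{1,1,:}=(2,2)$ and $\mathcal C_{1,2,:}=(1,-1)$, and let $\mathcal T\in\mathbb R^{1\times1\times2}$ be the tube $(1,1)$. Then $\|\mathcal C\|^2=10$, the singular values of $\operatorname{bcirc}(\mathcal C)$ are $4$ and $2$, and $\|\mathcal C^\top*\mathcal T\|=4\|\mathcal T\|$. Use single slices as blocks, with $\alpha=5/4$ and $\delta=1/4$.

**Example 1** Take $\mathcal A=\mathcal C$ and $\mathcal B=\mathcal T$. Then $\alpha\beta_{\mathcal I}=2$, $\alpha\beta_{\mathcal J}=5/2$, $\eta=1$, $\rho=5/4$ and $\mathcal B_\perp=0$. Step 1 multiplies $\mathcal Z^{(k)}$ by $-3/2$ with probability $4/5$ and otherwise leaves it unchanged. Hence $\mathbb E\|\mathcal Z^{(k)}\|^2=2^k\|\mathcal T\|^2$. Step 2 reads

$$\mathcal E^{(k+1)}=\Big(\mathcal E^{(k)}-\tfrac18\,\mathcal C^\top*\mathcal C*\mathcal E^{(k)}\Big)-\tfrac18\,\mathcal C^\top*\mathcal Z^{(k+1)}.$$

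The term in parentheses has norm at most $\|\mathcal E^{(k)}\|$, so $\frac12\|\mathcal Z^{(k+1)}\|\le\|\mathcal E^{(k+1)}\|+\|\mathcal E^{(k)}\|$. Each version of the bound would therefore imply $2^k=O(k(5/4)^k)$, which is false.

**Example 2** Take $\mathcal A=\mathcal C^\top$, $\mathcal B=0$ and $\mathcal X^{(0)}=\mathcal T$. Then $\alpha\beta_{\mathcal J}=2$, $\alpha\beta_{\mathcal I}=5/2$, $\eta=5/4$ and $\mathcal D^{(0)}=0$. The sequence $\mathcal X^{(k)}$ evolves as $\mathcal Z^{(k)}$ did in Example 1. Thus $\mathbb E\|\mathcal E^{(1)}\|^2=2\|\mathcal T\|^2$, whereas each version of the bound gives $\frac{25}{16}\|\mathcal T\|^2$.

Both examples can be made inconsistent without changing the errors or constants. Append a zero horizontal slice to $\mathcal A$, assign it to an existing block, and append a nonzero slice to $\mathcal B$.

**Remark 2** The proof of Theorem 1 uses $\theta\le2$ only in (5). For $\theta>2$, inequality (5) holds with $\|\mathcal A\|_2$ in place of $\sigma$. Theorem 1 therefore extends to every $\alpha>0$, provided this replacement is made in $\rho$ when $\alpha\beta_{\mathcal J}>2$ and in $\eta$ when $\alpha\beta_{\mathcal I}>2$.

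## 5 Conclusion

The two updates of TREABK are instances of one step with an arbitrary residual. Completing the square for that step proves both convergence theorems of [10] for $0<\alpha\le2/\beta_{\max}$, with no auxiliary iterate. For larger steps the original bound can fail, and the same proof gives a valid one with modified factors.
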